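# THE WORST-CASE COST OF EQUIVARIANCE IN SHARED REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Requiring a shared bottleneck to be equivariant can raise its risk even when the task is exactly symmetric. We determine how large this cost can be. Suppose each receiver has $b$ local features and an unconstrained linear encoder uses $r$ channels at signal-to-noise ratio $s$. For every compact group and every symmetric linear-Gaussian task, an equivariant encoder of width $R$ comes within a factor $1/(1-\theta)$ in both risk and energy whenever

$$\theta=\frac{r}{R+1}\Big(\frac1{b+1}+\frac1s\Big)^{-1}<1.$$

The risk factor is sharp for every $b$, $r$ and $s$. At unchanged energy, $O(\min\{b+1,s\}\,r/\varepsilon)$ equivariant channels give relative error $\varepsilon\le1$, whatever the group or input dimension. The same construction symmetrizes nonlinear features of arbitrary invariant data under linear readout.

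On Gaussian tasks, an equivariant linear encoder with unrestricted energy also comes within a factor $\exp(2(b+1)C/(R+1))$ of every nonlinear, randomized or long-block code carrying $C$ nats. This factor is sharp even if the equivariant encoder may be nonlinear. Finally, large costs occur already for translations. On cycles and Boolean cubes with $n$ vertices, a constant number of unconstrained channels can solve a task that needs $\Omega(n/\log^4n)$ equivariant linear channels.

## 1 INTRODUCTION

Many predictors combine a few local features with one shared low-dimensional representation. Anonymous (2026) showed that making this representation equivariant can strictly increase Bayes risk on a symmetric task. Their exact solution covers paired demands on cycles and cubes, where doubling the width removes the gap. They also identified why the usual remedy fails: averaging an encoder Gram over the group preserves its energy but can inflate its rank.

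This leaves the general design question open. Given an arbitrary symmetric task, how much wider must an equivariant bottleneck be? Group averaging gives a factor equal to the order of the group, which is no bound at all for rotations. We show that the answer depends on two other quantities: the number of local features per receiver and the signal-to-noise ratio.

**Symmetrization within a width budget.** We replace group averaging by an operation that returns an equivariant encoder of a prescribed width. It depends on the task only through the number $b$ of local features, and its guarantee holds simultaneously for all tasks with that number (Theorem 2). The resulting risk bound is attained (Theorem 3). The paired value of Anonymous (2026), with exact local observations, is the equality case $b=1$.

**Beyond linear encoders.** The operation needs only a Hilbert space, so it applies to learned nonlinear features under linear readout (Corollary 4). For Gaussian tasks, a second argument compares equivariant linear encoders with all codes and all decoders (Theorem 5). Nonlinear equivariant encoders cannot improve the worst case of that comparison (Theorem 6).

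**The role of local features.** Translation groups have real irreducible representations of dimension at most two, so fitting whole representations into the budget is a minor constraint. Local features nevertheless make the width ratio grow linearly in $b$, and it can be almost as large as the input dimension (Theorem 7).

## 2 RELATED WORK

**Costs of equivariance.** The closest work is Anonymous (2026), whose channel model, budgets and invariant-Gram class we adopt. Chlon & Chlon (2026) compute an exact price of symmetry for low-rank bilinear predictors, caused by a rank budget that cuts an irreducible block. Kohn et al. (2025) describe rank-constrained equivariant linear maps. These last two models have no receiver-specific features or noisy channel. Chen et al. (2026) compensate for equivariance in two-layer ReLU networks by multiplying width by the order of a finite group. Our bounds are independent of the group, but they constrain only the bottleneck and not the layers that compute it.

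**Coding with side information.** Our Gaussian tasks are symmetric versions of the computation broadcast model of Tan & Jafar (2026), who give an alternating algorithm with stationarity guarantees. The codes attaining our bounds use established mechanisms: sum coding (Katti et al., 2007) and the binning principle of Wyner & Ziv (1976). Without noise, coordinate side information gives masked low-rank approximation. There Musco et al. (2021) compute solutions of rank $O(rb/\varepsilon)$ with additive error. Our comparison is multiplicative, allows arbitrary local features, and controls energy.

**Invariant sets and subspaces.** Klyachko & Luneva (2021) prove that a hitting set for an invariant family of $k$-sets can be made invariant at a factor $k$ in size. Their theorem is the combinatorial ancestor of our factor $b+1$. Its proof keeps the orbits that the given set meets often. For subspaces and approximate recovery we must also change the inner product. Polishchuk & Ryan (2026) approximate almost invariant subspaces by invariant ones, whereas our encoders need not be close to invariant.

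**Classical inequalities.** Lemma 1 is a capped, invariant form of radial isotropic position (Tyler, 1987; Forster, 2002). Related subspace and capped conditions appear in Bennett et al. (2008). The entropy inequality in Appendix B is a known form of the geometric Brascamp–Lieb inequality (Carlen & Cordero-Erausquin, 2009; Liu et al., 2017). Stiles & Wornell (2026) apply related Gaussian extremality to rate-limited multitask representations. Our contribution is the symmetrization theorem, the two sharp comparisons, and the separations for translations.

## 3 EXACT WORST-CASE COST OF A SYMMETRIC BOTTLENECK

**Information interface.** A compact group $\Gamma$ acts on $\mathbb R^n$ by a continuous orthogonal representation $T_g$, and $\mathbb E_g$ denotes its Haar mean. The source is $x\sim\mathcal N(0,I_n)$. Fix $b\ge0$ and put $k=b+1$.

A *receiver type* $i$ consists of $U_i\in\mathbb R^{n\times k}$ and a $k\times k$ covariance $\Sigma_i\succeq0$. Receiver $v=(i,g)$ has a scalar target $Y_v$ and local features $u_v\in\mathbb R^b$, given by

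$$(Y_v,u_v)=U_v^\top x+\zeta_v,\qquad U_v=T_gU_i,\qquad \zeta_v\sim\mathcal N(0,\Sigma_i). \tag{1}$$

The private noise $\zeta_v$ is independent of the pair formed by the source and the broadcast. A *task* is a finite list of types with probability weights, and $\mathbb E_v$ averages over types and over $g$. A vector target is represented by several types with the same local features, so no bound below depends on the target dimension.

An encoder $B\in\mathbb R^{r\times n}$ with $\|B\|_F^2\le P$ broadcasts $z=Bx+\eta$. Here $\eta\sim\mathcal N(0,\nu I_r)$ is independent noise and $P,\nu>0$. Let $D(B)$ be the Bayes squared error of predicting $Y_v$ from $(u_v,z)$, averaged over receivers, and let $D_{\rm free}(r,P)$ be its infimum.

Let $D_{\rm inv}(R,P)$ be the infimum at width $R$ over encoders whose Gram $B^\top B$ commutes with every $T_g$. These are the encoders satisfying $BT_g=\rho_gB$ for an orthogonal representation $\rho$: define $\rho_g(Bx)=BT_gx$ and extend by the identity. Writing $P=\infty$ means taking the infimum over all energies. Throughout,

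$$s=\frac P{r\nu},\qquad \kappa=\frac{ks}{k+s}\le\min\{k,s\},\qquad \theta=\frac{\kappa r}{R+1}. \tag{2}$$

**Posterior risk.** Identify the variables in (1) with their coefficient vectors in $H=\mathbb R^n\oplus\mathbb R^k$, with the private noise written in standard Gaussian coordinates. The group acts trivially on the second summand, and encoders vanish on it. A receiver determines the affine subspace $X=Y+\operatorname{span}(u)$, of dimension at most $b$. Gaussian conditional means are linear, so its Bayes risk is

$$L_\nu(B;X)=\min_{y\in X,\,w}\big\{\|y-B^\top w\|^2+\nu\|w\|^2\big\}=\min_{y\in X}\big\langle y,(I+B^\top B/\nu)^{-1}y\big\rangle. \tag{3}$$

This expression makes sense in any real Hilbert space. Both of our upper bounds rest on the following lemma.

**Lemma 1 (Invariant balancing).** *On a finite-dimensional orthogonal representation, let $\mathcal M$ be the set of symmetric operators $0\preceq M\preceq I$ that commute with the group. Let $F$ map $\mathcal M$ continuously to positive semidefinite operators that commute with the group. Suppose $\operatorname{tr}(MF(M))<R+1$ on $\mathcal M$. Then some $M\in\mathcal M$ satisfies*

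$$M\succ0,\qquad \operatorname{rank}(I-M)\le R,\qquad M^{1/2}F(M)M^{1/2}\preceq I. \tag{4}$$

One can read $M$ as the covariance left after $R$ equivariant measurements. The last condition says that, in the geometry of this residual, $F$ is not concentrated in any direction.

**Theorem 2 (Symmetrization within a width budget).** *Let $\Gamma$ act orthogonally and strongly continuously on a real Hilbert space $H$. Let $B:H\to\mathbb R^r$ have $\|B\|_F^2\le P$ and rows in a finite-dimensional invariant subspace $H_0$. Suppose $\theta<1$. Then there is $B^\sharp:H\to\mathbb R^R$, with invariant Gram, rows in $H_0$ and $\|B^\sharp\|_F^2\le P$, such that*

$$(1-\theta)\,L_{(1-\theta)\nu}(B^\sharp;X)\le\mathbb E_g\,L_\nu(B;T_gX) \tag{5}$$

*for every affine subspace $X\subset H$ of dimension at most $b$.*

The proof balances a weighted combination of the width and energy of the translates $BT_g$. It then splits the error between $M$ and $I-M$. On the first part, a random translate removes on average at most a fraction $\theta$ of the error in any fixed direction. The second part has rank at most $R$, so group averaging is affordable there. Appendix A gives the complete argument.

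**Theorem 3 (Exact worst-case cost).** *For every compact group and every task, if $\theta<1$, then*

$$D_{\rm inv}\Big(R,\frac P{1-\theta}\Big)\le\frac{D_{\rm free}(r,P)}{1-\theta},\qquad D_{\rm inv}(R,P)\le\frac{D_{\rm free}(r,P)}{(1-\theta)^2}. \tag{6}$$

*Conversely, let $R+1=km$ with an integer $m\ge r$. There is a task with a finite group such that, for all $P$ and $\nu$,*

$$D_{\rm inv}(R,P)=1,\qquad D_{\rm free}(r,P)=1-\theta. \tag{7}$$

*Thus the first bound in (6) is attained, and no amount of additional energy improves its factor.*

In particular, at the same total energy,

$$R+1\ge2(1+1/\varepsilon)\,\kappa r\quad\Longrightarrow\quad D_{\rm inv}(R,P)\le(1+\varepsilon)\,D_{\rm free}(r,P).$$

A second consequence concerns vanishing risk. If $D_{\rm free}(r,\infty)=0$, then $D_{\rm inv}((b+1)r,\infty)=0$, because $\theta\le kr/(kr+1)$ at every energy. The case $m=r$ of (7) shows that one channel fewer can leave the equivariant encoder useless.

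The extremal task has $m$ blocks of $k$ coordinates. Each receiver predicts one coordinate from the others in its block. For $k=2$ and $n=2m$, equation (7) gives total risk $n-rP/(P/2+r\nu)$. This recovers the value in Theorem 2 of Anonymous (2026) for exact local observations.

**Corollary 4 (Nonlinear features and arbitrary data).** *Let $\Gamma$ preserve a probability law $\mu$ and act strongly continuously on $L^2(\mu)$. Allow targets, local features and encoders $\phi$ to be arbitrary square-integrable functions. Broadcast $\phi+\eta$, measure energy by $\mathbb E\|\phi\|^2$, and require decoders to be linear. Then (6) holds, with $D_{\rm inv}$ taken over encoders satisfying $\phi(gx)=\rho_g\phi(x)$ almost surely for an orthogonal representation $\rho$.*

For a finite group, the new features are linear combinations of translates of the old ones. They can be chosen before the downstream task is known.

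## 4 FROM LINEAR ENCODERS TO ARBITRARY CODES

We return to the Gaussian model and remove the restrictions on the competing encoder. A *code of rate $C$* takes any number $J$ of independent source draws and produces a random element $z$ with $I(x^{1:J};z)\le JC$ nats. Shared randomness may be included in $z$. Private noises are independent across draws and independent of $(x^{1:J},z)$.

Each receiver predicts its $J$ targets by any measurable function of $z$ and its local observations. Let $D_{\rm any}(C)$ be the infimum of the mean risk per draw.

**Theorem 5 (Comparison with every code).** *For every compact group, every task, and all $R$ and $C$,*

$$D_{\rm inv}(R,\infty)\le\exp\Big(\frac{2kC}{R+1}\Big)\,D_{\rm any}(C). \tag{8}$$

Any encoder that uses $r$ Gaussian channels with mean energy $P$ per draw has rate at most $\frac r2\log(1+s)$. The factor in (8) is then at most $(1+s)^{kr/(R+1)}$.

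This proof balances the receivers instead of the encoder, weighting each by its residual risk. A Brascamp–Lieb inequality then shows that the weighted average receiver obtains at most $kC/(R+1)$ further nats from any code.

Nonlinear equivariant encoders might seem able to do better, for example by canonicalizing the input. In the worst case they cannot.

**Theorem 6 (Sharpness against nonlinear equivariant encoders).** *Let $b\ge1$ and $R+1=km$. There is a task with the following properties.*

1. *Suppose $\phi:\mathbb R^n\to\mathbb R^R$ is square-integrable and $\phi(T_gx)=\rho_g\phi(x)$ for some linear representation $\rho$. Then the Bayes risk given $(u_v,\phi(x))$ is $1$.*
2. *For every $C>0$, $D_{\rm any}(C)=\exp(-2kC/(R+1))$.*
3. *For every $r\le m$, $D_{\rm free}(r,\infty)=1-kr/(R+1)$.*

Hence, when energy is unrestricted, the factors in both (6) and (8) remain exact if the equivariant encoder is an arbitrary network with a linear latent action.

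## 5 SEPARATIONS ON CYCLES AND CUBES

The extremal tasks above use large irreducible representations. We now show that large costs occur without them. Let $\Gamma$ be an abelian group of order $n$, acting by translation on $\mathbb R^\Gamma$. This includes cycle rotations and cube XOR translations.

For a window $V\ni0$ of size $k$, define the *window task*

$$u_v=(x_{v+w}-x_v)_{w\in V\setminus\{0\}},\qquad Y_v=k^{-1/2}\sum_{w\in V}x_{v+w}. \tag{9}$$

Each receiver sees relative values and wants the absolute level. Call $V$ *Sidon* if every solution of $w_1+w_2=w_3+w_4$ in $V$ splits into two pairs of equal elements.

**Theorem 7 (Unbounded cost of translation equivariance).**

1. *Every window task satisfies $D_{\rm free}(r,P)\le k/(k+s)+e^{-kr/n}$.*
2. *If $V$ is Sidon, then $D_{\rm inv}(R,\infty)\ge1-\sqrt{3R/n}$.*
3. *There is an absolute constant $c>0$ with the following property. For $0<\varepsilon<1$ and $n\ge n_0(\varepsilon)$, some window satisfies*

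$$D_{\rm free}(r,P)\le\varepsilon\quad\text{at }r=\lceil5\varepsilon^{-1}\log(2/\varepsilon)\rceil,\ s=n,$$
$$D_{\rm inv}(R,\infty)\ge1-\varepsilon\quad\text{for all }R\le c\,\varepsilon n/\log^4n.$$

The unconstrained encoder broadcasts the values at a few anchor vertices. On the cube $\{0,1\}^\ell$, the window $\{0,e_1,\dots,e_\ell\}$ is Sidon, and each receiver sees just the differences along its incident edges. Parts 1 and 2 then give a width ratio $\Omega_\varepsilon(b)$ between risk $\varepsilon$ and risk $1-\varepsilon$, at $s=2k/\varepsilon$. This matches the order of $\kappa$ in Theorem 3.

Cycles also approach the whole high-energy curve $1-(b+1)r/(R+1)$, with $b$ in place of $b+1$ when $n\gg b$.

**Proposition 8 (Near equality on cycles).** *Let $b\ge1$, $rb\le n$ and $\varepsilon>0$. On the $n$-cycle there is a task with $D_{\rm inv}(n-b,\infty)\ge1-\varepsilon$ and $D_{\rm free}(r,\infty)\le1-br/n$.*

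## 6 DISCUSSION AND LIMITATIONS

In the worst case, one unconstrained linear channel is worth $\kappa=(1/(b+1)+1/s)^{-1}$ equivariant channels. Equivariance is therefore cheap when receivers have few local features or the channel is noisy. It can be very expensive when both $b$ and $s$ are large, even for translations.

Sharpness refers to the worst case over groups and tasks, at the widths stated in Theorems 3 and 6. At exactly matched energy, the worst risk ratio at those widths lies between $(1-\theta)^{-1}$ and $(1-\theta)^{-2}$, and we do not determine it. Theorem 5 bounds the width of the equivariant encoder but not its energy. Corollary 4 requires linear readout, with an intercept counted as one local feature. The balancing operator comes from a fixed-point theorem, and we give no running-time or sample-complexity bound.

## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system, Claude. They have not been independently reviewed or formally verified.

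## REPRODUCIBILITY STATEMENT

No claim rests on an experiment. Appendices A–C contain all proofs and state the external results they use.

## A COMPLETE PROOFS FOR SYMMETRIZATION

### A.1 Proof of Lemma 1

Put $\psi(\lambda)=1/\max\{1,\lambda\}$. By functional calculus, $M\mapsto\psi(F(M))$ maps the compact convex set $\mathcal M$ continuously into itself. Brouwer's theorem gives a fixed point $M$.

This $M$ is positive definite and commutes with $F(M)$. If $\lambda_j$ are the eigenvalues of $F(M)$, then those of $MF(M)$ are $\min\{1,\lambda_j\}$. This proves the last condition in (4). It also gives

$$\operatorname{rank}(I-M)=\#\{j:\lambda_j>1\}\le\operatorname{tr}(MF(M))<R+1.\qquad\square$$

### A.2 Proof of Theorem 2

Write $N=R+1$ and $t=s/(k+s)$, so that

$$\theta=rkt/N,\qquad kt/s=1-t. \tag{10}$$

Put $B_g=BT_g$ and $\bar G=\mathbb E_gB_g^\top B_g$. Then $\operatorname{tr}\bar G\le P$ and $L_\nu(B;T_gX)=L_\nu(B_g;X)$.

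**Constructing the encoder.** Fix $\delta>0$. For $M\in\mathcal M$ on $H_0$, define

$$F_g(M)=\frac{tN}{r}\,B_g^\top(B_gMB_g^\top+\delta I)^{-1}B_g+(1-t)N\,\frac{B_g^\top B_g}{\operatorname{tr}(M\bar G)+\delta}.$$

The mean $F=\mathbb E_gF_g$ is continuous, positive semidefinite and invariant. It satisfies $\operatorname{tr}(MF(M))<tN+(1-t)N=N$. Take $M$ from Lemma 1 and extend it by the identity on $H_0^\perp$. Then

$$Z_g:=M^{1/2}F_g(M)M^{1/2}\quad\text{satisfies}\quad\mathbb E_gZ_g\preceq I. \tag{11}$$

Let $p=\operatorname{tr}(M\bar G)$ and $q=P-p$. The operator $(I-M)\bar G(I-M)$ is invariant and has rank at most $R$. Its trace is at most $\operatorname{tr}((I-M)\bar G)\le q$. Hence there is a width-$R$ encoder $B_\delta$, with rows in $H_0$, invariant Gram and energy at most $P$, such that

$$(I-M)\bar G(I-M)=\frac qP\,B_\delta^\top B_\delta. \tag{12}$$

If $q=0$, take $B_\delta=0$. This construction does not involve $X$.

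**Splitting the risk.** Fix $X$ and let $(y_g,w_g)$ attain $L_\nu(B_g;X)$. The objective in (3) is a strictly convex quadratic, so the minimizer is unique and continuous in $g$. Put

$$f_g=B_g^\top w_g,\qquad e_g=y_g-f_g,\qquad \nu_1=\nu(p+\delta)/P,\qquad \nu_2=\nu q/P.$$

A tilde will denote multiplication by $M^{1/2}$. Define

$$a_g=\|\tilde e_g\|^2+(\nu_1+\delta)\|w_g\|^2,\qquad c_g=\langle e_g,(I-M)e_g\rangle+\nu_2\|w_g\|^2.$$

With $\delta'=\delta/\nu+\delta/P$ we have $\nu_1+\delta+\nu_2=(1+\delta')\nu$. Therefore

$$a_g+c_g\le(1+\delta')\,L_\nu(B_g;X). \tag{13}$$

**The gain in one direction.** Let $S=M^{1/2}\operatorname{span}X$. It has dimension at most $k$, and we write $\Pi_S$ for its orthogonal projector. We claim that for each unit vector $h\in S$ there are measurable $\gamma_g\in[0,1]$ with

$$a_g\ge(1-\gamma_g)\langle\tilde y_g,h\rangle^2,\qquad\mathbb E_g\gamma_g\le\theta. \tag{14}$$

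Suppress $g$ and set

$$\alpha=\langle\tilde f,h\rangle^2,\quad\sigma=\|\Pi_S\tilde f\|^2,\quad\lambda=\|\tilde f\|^2+\delta\|w\|^2,\quad\tau=\nu_1\|w\|^2.$$

Then $\alpha\le\sigma\le\lambda$. If $\alpha=0$, take $\gamma=0$, and the first inequality in (14) is immediate. Otherwise all four numbers are positive, and we take

$$\gamma=\frac{\alpha}{\alpha+\lambda-\sigma+\tau}.$$

Since $\tilde y\in S$, the component of $\tilde e$ orthogonal to $S$ has squared norm $\|\tilde f\|^2-\sigma$. Thus

$$a\ge\big(\langle\tilde y,h\rangle-\langle\tilde f,h\rangle\big)^2+(\lambda-\sigma+\tau).$$

Cauchy–Schwarz now gives

$$\langle\tilde y,h\rangle^2\le a\Big(1+\frac{\alpha}{\lambda-\sigma+\tau}\Big)=\frac a{1-\gamma},$$

which is the first inequality in (14).

For the second, use $ww^\top\preceq(w^\top Aw)A^{-1}$, which holds for every $A\succ0$. Apply it with $A=B_gMB_g^\top+\delta I$, for which $w^\top Aw=\lambda$, and with $A=I$. Together with (10), this gives

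$$\theta Z\succeq\Big(\frac{kt^2}{\lambda}+\frac{(1-t)^2}{\tau}\Big)\tilde f\tilde f^\top.$$

Let $W=(t/k)\Pi_S+(1-t)hh^\top$. This operator does not depend on $g$, and $\operatorname{tr}W\le1$. Hölder's inequality for three factors yields

$$\Big(\frac{t\sigma}k+(1-t)\alpha\Big)\Big(\frac{kt^2}\lambda+\frac{(1-t)^2}\tau\Big)\Big(\frac\lambda\sigma+\frac\tau\alpha\Big)\ge\big(t+(1-t)\big)^3=1.$$

The product of the first two factors is at most $\theta\operatorname{tr}(WZ)$. Also $\alpha\lambda/\sigma\le\alpha+\lambda-\sigma$, because $\alpha\le\sigma\le\lambda$. Hence

$$\theta\operatorname{tr}(WZ)\ge\frac{\alpha}{\alpha\lambda/\sigma+\tau}\ge\gamma.$$

The bound $\theta\operatorname{tr}(WZ)\ge\gamma$ also holds when $\alpha=0$. Averaging it and using (11) proves (14).

**Choosing the weights.** Consider all measurable $\omega:\Gamma\to[0,1]$ with $\mathbb E_g\omega_g=1-\theta$. They form a weakly compact convex subset of $L^2(\Gamma)$. The vectors $\mathbb E_g\omega_g\tilde y_g$ therefore form a compact convex subset of $S$, a scaled zonoid trimmed region in the sense of Koshevoy & Mosler (1997). Choose $\omega$ giving its point $\mu$ of least norm. We claim that

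$$\|\mu\|^2\le(1-\theta)\,\mathbb E_ga_g. \tag{15}$$

If $\mu\ne0$, apply (14) with $h=\mu/\|\mu\|$. The weights $\omega'_g=(1-\theta)(1-\gamma_g)/\mathbb E_g(1-\gamma_g)$ are admissible and satisfy $\omega'_g\le1-\gamma_g$. Minimality of $\mu$ gives $\|\mu\|\le\mathbb E_g\omega'_g\langle\tilde y_g,h\rangle$. By Cauchy–Schwarz and (14),

$$\|\mu\|^2\le(1-\theta)\,\mathbb E_g\omega'_g\langle\tilde y_g,h\rangle^2\le(1-\theta)\,\mathbb E_ga_g.$$

Let bars denote means with weight $\omega_g/(1-\theta)$. Then $\bar y\in X$, $\bar e=\bar y-\bar f$, and $M^{1/2}\bar y=\mu/(1-\theta)$. Equation (15) and Jensen's inequality give

$$(1-\theta)\langle\bar y,M\bar y\rangle\le\mathbb E_ga_g,\qquad(1-\theta)\langle\bar e,(I-M)\bar e\rangle\le\mathbb E_g\langle e_g,(I-M)e_g\rangle. \tag{16}$$

**Constructing the decoder.** Put $f'=(I-M)\bar f$, so that $\bar y-f'=M\bar y+(I-M)\bar e$. Convexity of the square, applied on each eigenspace of $M$, gives

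$$\|\bar y-f'\|^2\le\langle\bar y,M\bar y\rangle+\langle\bar e,(I-M)\bar e\rangle. \tag{17}$$

For every $\xi\in H$ we have $(1-\theta)\langle f',\xi\rangle=\mathbb E_g\omega_g\langle w_g,B_g(I-M)\xi\rangle$. Cauchy–Schwarz and (12) imply

$$(1-\theta)^2\langle f',\xi\rangle^2\le\frac qP\,\mathbb E_g\|w_g\|^2\;\|B_\delta\xi\|^2.$$

So $B_\delta\xi\mapsto\langle f',\xi\rangle$ is a well-defined linear functional on the range of $B_\delta$. Its representing vector $w'$ satisfies $f'=B_\delta^\top w'$ and

$$(1-\theta)^2\nu\|w'\|^2\le\nu_2\,\mathbb E_g\|w_g\|^2. \tag{18}$$

Insert $(\bar y,w')$ into (3), and combine (16)–(18) with (13):

$$(1-\theta)L_{(1-\theta)\nu}(B_\delta;X)\le\mathbb E_g(a_g+c_g)\le(1+\delta')\,\mathbb E_gL_\nu(B_g;X).$$

The encoders $B_\delta$ lie in a compact set and do not depend on $X$. Let $B^\sharp$ be a limit along a sequence $\delta\to0$. Invariance and the energy bound pass to the limit. The last expression in (3) is continuous in the encoder, so (5) follows for every $X$. $\square$

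### A.3 Proof of Theorem 3

Apply Theorem 2 with $H_0=\mathbb R^n$. An encoder with invariant Gram has the same risk at every translate of a receiver type. From (3),

$$L_{(1-\theta)\nu}(B^\sharp;X)=L_\nu\big(B^\sharp/\sqrt{1-\theta};X\big),\qquad L_{(1-\theta)\nu}(B^\sharp;X)\ge(1-\theta)L_\nu(B^\sharp;X).$$

Averaging (5) over types and taking the infimum over $B$ gives both bounds in (6).

For (7), split $n=km$ coordinates into $m$ blocks of size $k$. Each receiver wants one coordinate and observes the other $b$ coordinates of its block exactly. Let $\Gamma$ consist of all signed permutations that preserve the partition.

A Gram that commutes with all sign changes is diagonal, and transitivity makes it scalar. If its rank is at most $R=n-1$, it is zero. Thus $D_{\rm inv}(R,P)=1$ at every energy. Since $\theta=rt/m<1$, equation (6) gives $D_{\rm free}(r,P)\ge1-\theta$.

Now broadcast $r$ block sums, each scaled by $\sqrt{P/(rk)}$. A receiver in a selected block subtracts its local features and has risk $1/(1+s/k)=1-t$. Every other receiver has risk $1$. The mean is $1-rt/m=1-\theta$. $\square$

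### A.4 Proof of Corollary 4

Take $H=L^2(\mu)$, $T_gf=f\circ g^{-1}$ and $B^\top w=\langle w,\phi\rangle$. Then $\|B\|_F^2=\mathbb E\|\phi\|^2$, and (3) is the optimal linear readout risk. An invariant Gram gives $BT_g=\rho_gB$, which says that $\phi(gx)=\rho_g\phi(x)$ almost surely.

For a finite group, let $H_0$ be the span of the translates of the coordinates of $\phi$, and argue as in A.3.

For a compact group, fix $\varepsilon>0$. By the Peter–Weyl theorem, the union of the finite-dimensional invariant subspaces is dense in $H$. Project the rows of $B$ onto a sufficiently large one. This gives an encoder $B_0$ of no greater energy with $\|B^\top B-B_0^\top B_0\|\le\varepsilon\nu$. Then

$$I+B^\top B/\nu\preceq(1+\varepsilon)(I+B_0^\top B_0/\nu).$$

By (3), $L_\nu(B_0;X)\le(1+\varepsilon)L_\nu(B;X)$ for every $X$. Apply Theorem 2 to $B_0$ and let $\varepsilon\to0$ in the resulting bounds on the infima. $\square$

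## B ARBITRARY CODES

### B.1 A Gaussian entropy inequality

Write $\mathrm{KL}(\xi)$ for the relative entropy of the law of $\xi$ with respect to the standard Gaussian. The following inequality is known (see Section 2), and we include its standard proof.

**Lemma 9.** *Suppose $A_vA_v^\top\preceq I$, $\pi_v\ge0$, and $\mathbb E_v\pi_vA_v^\top A_v\preceq cI$ with $c>0$. For a random vector $\xi$, let $o_v=A_v\xi+(I-A_vA_v^\top)^{1/2}\zeta$, where $\zeta$ is an independent standard Gaussian. Then $\mathbb E_v\pi_v\mathrm{KL}(o_v)\le c\,\mathrm{KL}(\xi)$.*

*Proof.* Assume $\mathrm{KL}(\xi)<\infty$. Let $\xi_t=e^{-t}\xi+\sqrt{1-e^{-2t}}\,\xi'$, with $\xi'$ another independent standard Gaussian. Let $S_t$ be its relative score, meaning the gradient of its log density with respect to the Gaussian, evaluated at $\xi_t$. De Bruijn's identity states that

$$\mathrm{KL}(\xi)=\int_0^\infty\mathbb E\|S_t\|^2\,dt.$$

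The same evolution applied to $o_v$ has the law of $o_{v,t}=A_v\xi_t+(I-A_vA_v^\top)^{1/2}\zeta$. This is the image of $(\xi_t,\zeta)$ under a matrix with orthonormal rows. That pair has relative score $(S_t,0)$, so $o_{v,t}$ has relative score $\mathbb E[A_vS_t\mid o_{v,t}]$. Jensen's inequality gives $\mathrm{KL}(o_v)\le\int_0^\infty\mathbb E\|A_vS_t\|^2dt$. Multiply by $\pi_v$ and average. $\square$

### B.2 Proof of Theorem 5

**Balancing the receivers.** Put $N=R+1$, and first assume that every $\Sigma_i\succ0$. For $M\in\mathcal M$ on $\mathbb R^n$ and $v=(i,g)$, define

$$V_v=U_v^\top MU_v+\Sigma_i,\qquad d_v=1/(V_v^{-1})_{11},\qquad d=\mathbb E_vd_v,\qquad\pi_v=d_v/d.$$

These quantities are continuous in $M$ and do not depend on $g$. Hence

$$F(M)=\frac Nk\,\mathbb E_v\,\pi_vU_vV_v^{-1}U_v^\top$$

is continuous and invariant. Since $\operatorname{tr}(V_v^{-1}U_v^\top MU_v)<k$, we have $\operatorname{tr}(MF(M))<N$. Take $M$ from Lemma 1 and set $A_v=V_v^{-1/2}U_v^\top M^{1/2}$. Then

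$$A_vA_v^\top\preceq I,\qquad\mathbb E_v\pi_vA_v^\top A_v\preceq(k/N)I. \tag{19}$$

The Gram $\nu(M^{-1}-I)$ is invariant and has rank at most $R$. Given its broadcast, $x$ has covariance $M$ and $(Y_v,u_v)$ has covariance $V_v$. Receiver $v$ therefore has risk $d_v$, and

$$D_{\rm inv}(R,\infty)\le d. \tag{20}$$

**Bounding any code.** Fix a code of rate $C$. In this paragraph every random variable collects all $J$ draws. Write $x=x'+M^{1/2}\xi$, where $x'$ and $\xi$ are independent Gaussians with covariances $I-M$ and $I$ per draw. Sample this decomposition conditionally on $x$, independently of everything else. Then

$$I(\xi;z\mid x')\le I(x',\xi;z)=I(x;z)\le JC.$$

Given $x'$, the pair $(Y_v,u_v)$ is an invertible affine function of $o_v=A_v\xi+V_v^{-1/2}\zeta_v$. Both $\xi$ and $o_v$ are standard Gaussian and independent of $x'$. Apply Lemma 9, with matrices $A_v\otimes I_J$, to the conditional law of $\xi$ given $(x',z)$. Averaging over $(x',z)$ and using (19) gives

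$$\mathbb E_v\pi_v\iota_v\le kC/N,\qquad\text{where }\iota_v=J^{-1}I(Y_v,u_v;z\mid x').$$

The conditional differential entropy satisfies

$$h(Y_v\mid u_v,z)\ge h(Y_v\mid u_v,x')-I(Y_v;z\mid u_v,x')\ge\tfrac J2\log(2\pi e\,d_v)-J\iota_v.$$

The Gaussian maximizes entropy at a given second moment, so every decoder has risk per draw at least $d_ve^{-2\iota_v}$. By Jensen's inequality, the mean risk is at least

$$d\,\mathbb E_v\pi_ve^{-2\iota_v}\ge d\,e^{-2kC/N}.$$

Together with (20), this proves (8).

**Singular private noise.** In general, add independent $\mathcal N(0,\delta I_k)$ noise to $(Y_v,u_v)$. This cannot decrease $D_{\rm inv}(R,\infty)$. So every code has risk at least $e^{-2kC/N}D_{\rm inv}(R,\infty)$ on the perturbed task, where $D_{\rm inv}$ refers to the original task.

Fix a code and a receiver. Bounded measurable decoders that are continuous in $u_v$ are dense in $L^2$. For each such decoder, the perturbed risk converges to the original risk as $\delta\to0$. The upper limit of the perturbed Bayes risks is therefore at most the original Bayes risk. These risks are uniformly bounded, so the reverse Fatou lemma gives the same inequality after averaging over receivers. $\square$

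### B.3 Proof of Theorem 6

Write $x=(x_1,\dots,x_m)$ with $x_j\in\mathbb R^k$. Let $\Gamma=O(k)^m\rtimes S_m$ act orthogonally within blocks and permute the blocks. A receiver has a uniform block $j$ and a uniform unit vector $e\in\mathbb R^k$. It wants $Y=\langle e,x_j\rangle$ and observes the projection $u$ of $x_j$ onto $e^\perp$. These receivers form one orbit.

**Part 1.** The coordinates of $\phi$ span an invariant subspace $E\subset L^2$ of dimension less than $km$.

Under $O(k)^m$, the isotypic components of $L^2$ are indexed by spherical harmonic degrees $(d_1,\dots,d_m)$. If exactly $p$ degrees are positive, the irreducible type has dimension at least $k^p$. Suppose $E$ meets such a component nontrivially, with $p\ge1$. By permuting blocks, it meets at least $\binom mp$ of them. Since $k\ge2$, this gives

$$\dim E\ge\tbinom mp k^p\ge km,$$

a contradiction. Hence $\phi$ depends, almost surely, only on the norms $\|x_j\|$.

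Reflecting $x_j$ in $e^\perp$ preserves the source law, fixes $(u,\phi(x))$, and negates $Y$. So $\mathbb E[Y\mid u,\phi(x)]=0$, and the risk is $1$.

**Part 2.** Part 1 and Theorem 5 give $D_{\rm any}(C)\ge e^{-2C/m}$. For the converse we use a list version of Wyner–Ziv coding, independently on each block.

Fix $0<\varepsilon<\rho/2$ and put $q=1/(e^{2\rho}-1)$. Let $X\in\mathbb R^{k\times J}$ hold the draws of one block, and let $\hat X$ be $X$ plus independent Gaussian noise of variance $q$ per entry. Write $\imath$ for information density, the logarithm of the joint density divided by the product of the marginals. Then $\imath(X;\hat X)$ and $\imath(u;\hat X)$ are sums of $J$ i.i.d. integrable terms with means $k\rho$ and $(k-1)\rho$, respectively.

Broadcast a list $z$ of length $K=\lceil e^{J((k-1)\rho-2\varepsilon)}\rceil$. It contains $\hat X$ in a uniform position. The other entries are independent decoys with the marginal law of $\hat X$.

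The density of $z$ given $X$, relative to its marginal, is $K^{-1}\sum_le^{\imath(X;z_l)}$. Each decoy term $e^{\imath(X;z_l)}$ has conditional mean one. Jensen's inequality and the law of large numbers in $L^1$ give

$$I(X;z)\le\mathbb E\log\big(1+e^{\imath(X;\hat X)}/K\big)\le\log2+\mathbb E\big(\imath(X;\hat X)-\log K\big)_+\le J(\rho+2\varepsilon)+o(J).$$

A receiver looks for a unique entry with $\imath(u;z_l)>J((k-1)\rho-\varepsilon)$. The true entry passes this test with probability tending to one. By Markov's inequality and a union bound, some decoy passes with probability at most $e^{-J\varepsilon}$.

The receiver outputs $e^\top z_l/(1+q)$, projected onto the ball of radius $2\sqrt J$. If there is no unique entry, it outputs zero. Its squared error per draw is uniformly integrable and converges in probability to $q/(1+q)=e^{-2\rho}$. The law of this error is the same for all receivers.

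For large $J$, the $m$ lists have total rate at most $m(\rho+3\varepsilon)$. Take $\rho=C/m-3\varepsilon$ and let $\varepsilon\to0$.

**Part 3.** Broadcast the first coordinate of each of $r$ blocks, with equal energy. A receiver in one of these blocks has risk $1/(1+se_1^2)$, whose mean over $e$ tends to zero as $s\to\infty$. Hence $D_{\rm free}(r,\infty)\le1-r/m$. Part 1 and (6) give the reverse inequality, because $\theta<r/m$. $\square$

## C TRANSLATION GROUPS

### C.1 Proof of Theorem 7

**Part 1.** Choose $r$ independent uniform anchors, and broadcast the value at each with energy $P/r$. The target $Y_v$ has unit variance and is independent of $u_v$.

If an anchor lies in $v+V$, its value is $Y_v/\sqrt k$ plus a linear function of $u_v$. The receiver then has risk at most $k/(k+s)$. The window contains no anchor with probability at most $e^{-kr/n}$, and in that case the risk is at most $1$. Some fixed choice of anchors does at least as well as the average.

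**A common lower bound.** The row space $E$ of an equivariant encoder is translation invariant, so its complexification is spanned by at most $R$ characters. For receiver $0$, the set $X$ consists of the vectors supported on $V$ with coordinate sum $\sqrt k$. Each has norm at least one. With $\Pi_V$ the coordinate projector onto $V$, equation (3) gives

$$D(B)\ge\min_{y\in X}\big(\|y\|^2-\|\Pi_Ey\|^2\big)\ge1-\|\Pi_E\Pi_V\|^2. \tag{21}$$

**Part 2.** For real $y$ supported on $V$, put $\hat y(\chi)=\sum_wy_w\chi(w)$. The Sidon property gives the classical fourth-moment bound (Rudin, 1960):

$$\frac1n\sum_\chi|\hat y(\chi)|^4=\sum_{w_1+w_2=w_3+w_4}y_{w_1}y_{w_2}y_{w_3}y_{w_4}\le3\|y\|^4.$$

The quantity $\|\Pi_Ey\|^2$ is the sum of $|\hat y(\chi)|^2/n$ over at most $R$ characters. By Cauchy–Schwarz it is at most $\sqrt{3R/n}\,\|y\|^2$. Now apply (21).

**Part 3.** We use the restricted isometry theorem for bounded orthonormal systems (Rudelson & Vershynin, 2008; Foucart & Rauhut, 2013, Theorem 12.31), specialized to characters. It provides an absolute constant $C_0$ with the following property. Let $w_1,\dots,w_m$ be independent uniform points of $\Gamma$, with $m\ge C_0R\log^4n$. With probability at least $1-n^{-\log^3n}$, every linear combination $f$ of at most $R$ characters satisfies

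$$\frac1m\sum_{j=1}^m|f(w_j)|^2\le\frac3{2n}\|f\|^2.$$

Take $m=\lfloor\varepsilon n/2\rfloor$, and let $V$ be the set of sampled points. The expected number of repeated draws is at most $m^2/(2n)\le m/4$. So $|V|\ge m/2$ with probability at least $1/2$.

For large $n$, both events hold for some sample, with $R=\lfloor c\,\varepsilon n/\log^4n\rfloor$ and $c=1/(3C_0)$. Translate this sample so that $0\in V$, which preserves both properties. Then $\|\Pi_E\Pi_V\|^2=\|\Pi_V\Pi_E\|^2\le3m/(2n)<\varepsilon$, and (21) gives the equivariant lower bound.

Finally, $\varepsilon n/5\le k\le\varepsilon n/2$ for large $n$. At the stated $r$ and $s$, each term in part 1 is at most $\varepsilon/2$. $\square$

### C.2 Proof of Proposition 8

Let $Y_v$ be a private standard Gaussian, observed through the $b$ features $Y_v+\Lambda x_{v+j}$, $1\le j\le b$. Broadcast $x_b,x_{2b},\dots,x_{rb}$ with increasing energy. The risk of each of the $rb$ receivers $0,\dots,rb-1$ tends to zero. Thus $D_{\rm free}(r,\infty)\le1-br/n$ for every $\Lambda$.

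Let $E$ be an invariant subspace of dimension at most $n-b$. The Fourier transform of every vector in $E$ vanishes at $b$ or more characters. A nonzero vector $a$ supported on $\{1,\dots,b\}$ has at most $b-1$ Fourier zeros, because they are roots of a nonzero polynomial of degree at most $b-1$. Hence $a\notin E$.

There are finitely many invariant subspaces. So some $\lambda>0$ satisfies $\operatorname{dist}(a,E)^2\ge\lambda\|a\|^2$ for all such $a$ and $E$. By (3), every equivariant encoder of width $n-b$ has risk at least

$$\min_a\Big\{\Big(1-\sum_ja_j\Big)^2+\Lambda^2\lambda\|a\|^2\Big\}=\frac{\Lambda^2\lambda}{b+\Lambda^2\lambda}.$$

This is at least $1-\varepsilon$ when $\Lambda$ is large enough. $\square$
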